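# Adaptive game playing using a truncated relative entropy

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner repeatedly plays the rows of an unknown matrix M, which has $n$ rows and entries in $[0,1]$. The main theorem of Freund and Schapire [6] says that the multiplicative weights algorithm MW, started from a distribution $\pi$ with parameter $\beta$, satisfies

$$\sum_{t=1}^T \mathrm M(P_t,Q_t)\le \frac{\ln(1/\beta)}{1-\beta}\sum_{t=1}^T \mathrm M(P,Q_t)+\frac{\mathrm{RE}(P\,\|\,\pi)}{1-\beta}\tag{1}$$

for every mixed strategy $P$. After tuning, the learner's loss exceeds that of $P$ by $O(\sqrt{T\ln n})$.

This bound overlooks the usual reason for mixing, which is that the loss of a mixed strategy can be much steadier than the losses of its rows. Later second-order bounds capture this only in part:

- those that keep the relative entropy charge for the fluctuations of the individual rows; and
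- those that charge only for the fluctuations of the mixture replace $\ln n$ by $n\ln T$, and add another term of order $n\ln T$.

We prove a generalization of Eq. (1) that has neither defect. The relative entropy is replaced by a smaller, truncated one, and the charge for the individual rows is discounted. This determines, up to a constant factor and for all $n$, $T$ and $V$, the best possible regret against mixed strategies whose loss has total variance at most $V$. For $V\ge\max\{1,T/n\}$ the answer is

$$\min\Big\{T,\ \sqrt{T\ln(1+nV/T)}\Big\}.$$

For $V=0$ and $T\ge n$ it is $\sqrt n$.

We also find the optimal guarantee relative to the value $v$ of the game. The total loss can be held to $Tv+O(\sqrt{T\ln(2n/T)})$ for $T\le n$, and to $Tv+O(\sqrt n)$ however long play continues. As a consequence, $O(\ln(2+n\epsilon^2)/\epsilon^2)$ best responses suffice to solve a game to accuracy $\epsilon$, in place of $O(\ln n/\epsilon^2)$.

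These are improvements in order of growth. Our numerical constants are much larger than those of Eq. (1), and each round requires solving a convex program.

Section 2 fixes notation. Section 3 gives the algorithm and the main theorem, and Section 4 compares them with earlier work. Section 5 treats the value of the game. Section 6 proves matching lower bounds.

## 2 Repeated play and the truncated relative entropy

Assume $n\ge2$. On round $t$ the learner picks a distribution $P_t$ over the rows, and the environment, knowing $P_t$, picks a distribution $Q_t$ over the columns. The learner then sees the vector $\ell_t=\mathrm MQ_t\in[0,1]^n$ and loses $P_t\cdot\ell_t$. The *regret* against a mixed strategy $P$ and the *variance* of $P$ are

$$R(P)=\sum_{t=1}^T(P_t-P)\cdot\ell_t,\qquad \mathrm{Var}(P)=\min_u\sum_{t=1}^T(P\cdot\ell_t-u)^2 .$$

Fix a prior $\pi$ with positive entries, and write $\mathrm{RE}(x\|\pi)=\sum_ix_i\ln(x_i/\pi_i)$. For $\lambda\in(0,1]$, the *truncated relative entropy* of a probability vector $x$ is

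$$\mathrm{RE}_\lambda(x\|\pi)=\mathrm{RE}(x\|\pi)-\sum_i(x_i+\lambda)\ln\frac{x_i+\lambda}{\pi_i+\lambda}.$$

This is the Bregman divergence of the classical Bose–Einstein entropy. It is nonnegative, and it is at most $\mathrm{RE}(x\|\pi)$ by the log-sum inequality. The Hessian of $\mathrm{RE}_\lambda/\lambda$ is the inverse of

$$B(x)=\mathrm{diag}\big(B_i(x)\big),\qquad B_i(x)=x_i(x_i+\lambda).$$

We measure curvature by second differences. The *gap* of a function $f$ between two points is the sum of its values there minus twice its value at their midpoint. For $x_\pm=\bar x\pm d$ it equals $\int_{-1}^1(1-|r|)\frac{\partial^2}{\partial r^2}f(\bar x+rd)\,dr$. Since $1/B_i$ is convex, Jensen's inequality gives

$$\text{gap of }\mathrm{RE}_\lambda/\lambda\ \ge\ q,\qquad\text{where } q=\sum_iq_i,\quad q_i=\frac{d_i^2}{B_i(\bar x)}.\tag{2}$$

The complexity term in our bounds is

$$\Gamma_\lambda(x)=\frac{\mathrm{RE}_\lambda(x\|\pi)}{\lambda}+\sum_i\ln\Big(1+\frac{x_i}\lambda\Big)=\sum_i\frac{x_i}{\lambda}\ln\frac{x_i(\pi_i+\lambda)}{(x_i+\lambda)\pi_i}+\sum_i\ln\Big(1+\frac{\pi_i}\lambda\Big).$$

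The first form shows that $\Gamma_\lambda(x)\le(\mathrm{RE}(x\|\pi)+1)/\lambda$. For uniform $\pi$, the second shows that $\Gamma_\lambda(x)\le\Lambda_n(1/\lambda)$, where

$$\Lambda_n(k)=k\ln(1+n/k)+n\ln(1+k/n).$$

The function $\Lambda_n$ is increasing, and $\Lambda_n(k)\le k(1+\ln(1+n/k))$.

Given $\theta>0$, put $\theta_j=2^j\theta$. Sums over $j$ run over those $j\ge0$ with $\theta_j<1$. Comparison with an integral, followed by integration by parts, gives

$$\sum_j\theta_j\Lambda_n(\theta_j^{-2})\le2\int_{\theta/2}^\infty\Lambda_n(s^{-2})\,ds\le\min\Big\{13\sqrt n,\ \frac4\theta\big(3+\ln(1+n\theta^2)\big)\Big\}.\tag{3}$$

## 3 The main algorithm

The algorithm, called TE for "truncated entropy," has parameters $\lambda\in(0,1]$ and $\theta\ge\lambda$. The second plays the part of $1/(1-\beta)$. Before round $t$ the learner may choose a guess $h_t$ of the vector $\ell_t$, and after the round it may choose a number $c_t$. We require only that

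$$a_t=\ell_t-h_t-c_t\mathbf 1\in[-1,1]^n .$$

The choice $h_t=0$, $c_t=0$ is always allowed.

TE keeps track of second moments as well as a mixed strategy. A *state* is a pair $(x,X)$, where $x$ is a positive probability vector and $X$ is a symmetric matrix with $xx^{\mathrm T}\prec X\preceq2I$. The states form a convex set. One may think of $\Sigma=X-xx^{\mathrm T}$ as the learner's uncertainty about the best mixed strategy.

For positive definite matrices, the *parallel sum* [1] is $\Sigma:B=(\Sigma^{-1}+B^{-1})^{-1}$. It satisfies

$$a^{\mathrm T}(\Sigma:B)a=\min_b\big[b^{\mathrm T}\Sigma b+(a-b)^{\mathrm T}B(a-b)\big],\tag{4}$$

so it is dominated by both $\Sigma$ and $B$. Let $\phi(\Sigma,B)=\ln\det\big(I+\lambda^{-2}(\Sigma:B)\big)$, and define the potential

$$\Psi_\lambda(x,X)=\frac{7\,\mathrm{RE}_\lambda(x\|\pi)}\lambda+2\sum_i\ln\Big(1+\frac{x_i}\lambda\Big)-\phi\big(\Sigma,B(x)\big).$$

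Since $0\le\phi\le\sum_i\ln(1+B_i/\lambda^2)\le2\sum_i\ln(1+x_i/\lambda)$, we have $0\le\Psi_\lambda(x,X)\le7\Gamma_\lambda(x)$. Put

$$F_t=100\Big(\theta\Psi_\lambda+\sum_j\theta_j\Psi_{\theta_j^2}\Big)+\sum_{s\le t}\Big[\ell_s\cdot x+\frac1\theta\Big(a_s^{\mathrm T}Xa_s+\lambda\sum_ix_ia_{s,i}^2\Big)\Big].$$

On round $t$, TE finds a state $(x,X)$ that minimizes $F_{t-1}+h_t\cdot x$ to within $1/(4t^2)$, and plays $P_t=x$. Lemma 2 shows that this is a convex problem.

Our main result is the following.

**Theorem 1** *For every sequence $\ell_1,\dots,\ell_T\in[0,1]^n$ and every mixed strategy $P$, algorithm* TE *satisfies*

$$R(P)\le\frac{V_P+\lambda W_P}{\theta}+700\Big(\theta\,\Gamma_\lambda(P)+\sum_j\theta_j\Gamma_{\theta_j^2}(P)\Big)+1,\tag{5}$$

*where*

$$V_P=\sum_{t=1}^T\Big(\sum_iP(i)a_{t,i}\Big)^2,\qquad W_P=\sum_{t=1}^T\sum_iP(i)a_{t,i}^2 .$$

To recover the form of Eq. (1), take $\lambda=1$ and $a_t=\ell_t$. The sum over $j$ is then empty, and $V_P\le W_P\le\sum_tP\cdot\ell_t$. The learner's loss is therefore at most

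$$(1+2/\theta)\sum_tP\cdot\ell_t+700\,\theta\,(\mathrm{RE}(P\|\pi)+1)+1.$$

The new bounds come from $\lambda<1$.

The proof rests on a lemma saying that the potential resists any move of $x$ that is large compared with the uncertainty remaining after the move.

**Lemma 2** *Let $J$ be the gap of $\Psi_\lambda$ between states $(x_-,X_-)$ and $(x_+,X_+)$. Then $J\ge0$. If $J\le1/2$, then for every $a\in[-1,1]^n$,*

$$|a\cdot(x_+-x_-)|\le10\sqrt{J\omega}+12\lambda J,\qquad\text{where }\ \omega=a^{\mathrm T}X_+a+\lambda\sum_ix_{+,i}a_i^2 .$$

**Proof:** Write $x_\pm=\bar x\pm d$, use bars for quantities at the midpoint state, and let $S_\pm=\Sigma_\pm:B_\pm$. Direct calculation gives

$$\bar\Sigma=\tfrac12(\Sigma_++\Sigma_-)+dd^{\mathrm T},\qquad B'\doteq\tfrac12(B_++B_-)+dd^{\mathrm T}=\bar B+\mathrm{diag}(d_i^2)+dd^{\mathrm T}.$$

Apply Eq. (4) to $\bar\Sigma:B'$, and minimize the three pairs of terms separately. This gives $\bar\Sigma:B'\succeq\frac12S_-+\frac12(S_++dd^{\mathrm T})$. By concavity of $\ln\det$ and the formula for a rank-one update,

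$$2\phi(\bar\Sigma,B')\ge\phi(\Sigma_-,B_-)+\phi(\Sigma_+,B_+)+\ln(1+p),\qquad p=d^{\mathrm T}(\lambda^2I+S_+)^{-1}d.$$

Next, the function

$$\phi(\Sigma,B)-\ln\det B=\ln\det(\Sigma^{-1}+B^{-1}+\lambda^{-2}I)+\ln\det\Sigma-\ln\det(\Sigma+B)$$

is decreasing in $B$. With $q$ as in Eq. (2), it follows that

$$\phi(\bar\Sigma,B')-\phi(\bar\Sigma,\bar B)\le\ln\det B'-\ln\det\bar B\le\mathrm{tr}\big(\bar B^{-1}(B'-\bar B)\big)=2q.$$

So the gap of $-\phi$ is at least $\ln(1+p)-4q$. The other two terms of $\Psi_\lambda$ together have Hessian at least $5B(x)^{-1}$, and hence gap at least $5q$. Therefore

$$J\ge\ln(1+p)+q\ge0.$$

Now suppose that $J\le1/2$, so that $p\le2J$ and $q\le J$. Split $a=a'+a''$, where $a'$ is supported on the rows with $x_{+,i}\ge\lambda$ and $a''$ on the others. Using $S_+\preceq X_+$ and $S_+\preceq B_+$,

$$a'^{\mathrm T}(\lambda^2I+S_+)a'\le\lambda^2\|a'\|_2^2+2a^{\mathrm T}X_+a+2a''^{\mathrm T}B_+a''\le4\omega.$$

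By Cauchy–Schwarz, $|a'\cdot d|\le\sqrt{4\omega p}\le3\sqrt{J\omega}$.

For a row with $x_{+,i}<\lambda$, we use $\bar x_i\le x_{+,i}+|d_i|$ to get

$$d_i^2=q_i\bar x_i(\bar x_i+\lambda)\le q_i\big(2\lambda x_{+,i}+3\lambda|d_i|+d_i^2\big).$$

As $q_i\le1/2$, this implies $|d_i|\le2\sqrt{q_i\lambda x_{+,i}}+6\lambda q_i$. By Cauchy–Schwarz again, $|a''\cdot d|\le2\sqrt{J\omega}+6\lambda J$. Adding the two estimates and doubling proves the lemma. ■

**Proof of Theorem 1:** Let $(x_-,X_-)$ be the state chosen on round $t$, and let $(x_+,X_+)$ be any state. Let $J$ and $J_j$ be the gaps of $\Psi_\lambda$ and $\Psi_{\theta_j^2}$ between them. Put $m=a_t\cdot(x_--x_+)\le2$, and define $\omega$ as in Lemma 2 with $a=a_t$. We claim that

$$m\le\frac\omega\theta+100\Big(\theta J+\sum_j\theta_jJ_j\Big).\tag{6}$$

If $J\le1/2$, the lemma gives $m\le\omega/\theta+25\theta J+12\lambda J$, which suffices because $\lambda\le\theta$. If $J>1/2$ and $m<20\theta$, then $m\le40\theta J$.

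In the remaining case, choose $j$ with $20\theta_j\le m<40\theta_j$, and note that $\theta_j\le1/10$. If $J_j>1/2$, then $m\le80\theta_jJ_j$. Otherwise, apply the lemma with $\theta_j^2$ in place of $\lambda$:

$$m\le10\sqrt{J_j(\omega+\theta_j^2)}+6\theta_j^2\le10\sqrt{J_j\omega}+8\theta_j\le10\sqrt{J_j\omega}+m/2.$$

Hence $m\le20\sqrt{J_j\omega}\le\omega/\theta_j+100\theta_jJ_j$. This proves Eq. (6).

Linear functions have gap zero, so the last term of Eq. (6) is the gap of $G=F_{t-1}+h_t\cdot x$. The value of $G$ at the midpoint is at least $G(x_-,X_-)-1/(4t^2)$. Thus

$$G(x_+,X_+)\ge G(x_-,X_-)+m-\frac\omega\theta-\frac1{2t^2}.$$

Since $m=(\ell_t-h_t)\cdot(x_--x_+)$, this rearranges to

$$F_t(x_+,X_+)\ge F_{t-1}(x_-,X_-)+P_t\cdot\ell_t-\frac1{2t^2}.$$

Take infima, sum over $t$, and use $F_0\ge0$. This gives $\sum_tP_t\cdot\ell_t\le\inf F_T+1$. Finally, evaluate $F_T$ along states tending to $(P,PP^{\mathrm T})$, bounding each $\Psi$ by $7\Gamma$. ■

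### 3.1 Strategies of small variance

For $0\le V\le T$, define

$$\Delta(n,T,V)=\min\Big\{T,\ \sqrt{V\Lambda_n(T/V)}+\sqrt{\Lambda_n(\min\{n,T\})}\Big\},$$

where the first square root is zero at $V=0$.

**Corollary 3** *Given $n$, $T$ and $V$, the learner can guarantee $R(P)=O(\Delta(n,T,V))$ for all $P$ with $\mathrm{Var}(P)\le V$.*

**Proof:** Play arbitrarily on the first round. Then run TE with uniform $\pi$, with $c_t=0$, and with $h_t$ equal to the average of $\ell_1,\dots,\ell_{t-1}$. The identity $\mathrm{Var}(P)=\sum_{t\ge2}\frac{t-1}t(P\cdot a_t)^2$ gives $V_P\le2V$. Also $W_P\le T$.

We may assume $V>0$, since $\Delta$ is positive and continuous in $V$. Set

$$\lambda=V/T,\qquad\theta=\sqrt{V/\Lambda_n(T/V)}.$$

If $\theta<\lambda$, then $\Delta=T$ and there is nothing to prove. Otherwise, Theorem 1 bounds the regret by $O(\sqrt{V\Lambda_n(T/V)}+1)$ plus a constant times the sum in Eq. (3). For $T\ge n$, the bound $13\sqrt n$ finishes the proof.

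For $T<n$, let $L=1+\ln(1+n/T)$, so that $\Lambda_n(T)=\Theta(TL)$. If $L>T$, the trivial bound $T$ suffices. Otherwise we may enlarge $V$ so that $V\ge L$, because $L\Lambda_n(T/L)\le T(L+\ln L)\le2TL$. Then $\Lambda_n(T/V)\le(T/V)(L+\ln V)\le2T$, so $\theta\ge\sqrt{L/(2T)}$. The second bound in Eq. (3) decreases with $\theta$, and is therefore $O(\sqrt{TL})$. ■

### 3.2 Doing without tuning

Now take $h_t=0$ and $c_t=P_t\cdot\ell_t$, so that $V_P$ is the sum of the squared per-round regrets against $P$. In this case the aggregation method of MetaGrad [24] lets us use all parameter values at once.

**Corollary 4** *Let $\mathcal G$ be a finite set of parameter pairs $g=(\lambda,\theta)$, and let $D_g(P)$ be the right side of Eq. (5). There is an algorithm that satisfies, for all $P$ and all $g\in\mathcal G$,*

$$R(P)\le3D_g(P)+(2+\theta)\ln|\mathcal G|.$$

**Proof:** Run a copy of TE for each $g$, and call its strategies $P_t^g$. Put

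$$\gamma_g=\frac1{2+\theta},\qquad z_t^g=a_t\cdot P_t^g,\qquad w_t^g=\prod_{s<t}(1-\gamma_gz_s^g).$$

Let $P_t$ be the average of the $P_t^g$ with weights proportional to $\gamma_gw_t^g$. Then $\sum_g\gamma_gw_t^gz_t^g=0$, so $\sum_gw_t^g$ stays equal to $|\mathcal G|$. Since $\ln(1-y)\ge-y-y^2$ for $y\le1/2$,

$$\sum_t\big(z_t^g+\gamma_g(z_t^g)^2\big)\ge-\frac{\ln|\mathcal G|}{\gamma_g}.$$

Give copy $g$ the vector $\ell_t$ and the number $c_t$, both multiplied by $\frac12+\gamma_gz_t^g\in[0,1]$. With $z_t=a_t\cdot P$, Theorem 1 yields

$$2D_g(P)\ge\sum_t(1+2\gamma_gz_t^g)(z_t^g-z_t)\ge\sum_t\big(z_t^g+\gamma_g(z_t^g)^2\big)+R(P)-\gamma_gV_P.$$

Combine the two inequalities and use $\gamma_gV_P\le D_g(P)$. ■

Let $T\ge3$, and let $\mathcal G$ consist of the allowed pairs of powers of two between $1/(2T)$ and $T$. The choices $\lambda=1$ and $\lambda\approx1/T$ show that a single algorithm satisfies both

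$$R(P)=O\big(\sqrt{W_PK}+K\big),\qquad K=\mathrm{RE}(P\|\pi)+\ln\ln T,\tag{7}$$

and, for uniform $\pi$,

$$R(P)=O\big(\sqrt{(V_P+1)\,n\ln T}\big).\tag{8}$$

It also satisfies the bounds for all the values of $\lambda$ in between.

## 4 Relation to earlier work

The constants in Eq. (1) cannot be improved uniformly in $n$, as follows from work of Vovk [25]. Much later research has therefore looked for bounds that adapt to the sequence of losses.

Bounds in terms of quantities like $W_P$ go back to Cesa-Bianchi, Mansour and Stoltz [3], Hazan and Kale [9], and Steinhardt and Liang [21]. Eq. (7) is the guarantee of Koolen and van Erven's Squint [12]. Chen, Luo and Wei [4] proved versions with guesses, and Freund et al. [5] recently proved a bound in which the algorithm determines the distribution used for averaging. In these bounds the losses are squared before the rows are averaged, so cancellation within $P$ does not help.

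Bounds in terms of $V_P$ are given by MetaGrad [24] and by a second family of results in [4]. MetaGrad's bound is $O(\sqrt{V_P\,n\ln T}+n\ln T)$. Eq. (8) replaces the additive term by its square root. For example, if $T=n^2$, $V_P=O(1)$ and $W_P=\Theta(T)$, the bounds of Squint and MetaGrad are both at least of order $n$, while Eq. (8) gives $\sqrt{n\ln n}$.

The results closest to Section 5 concern online inverse optimization and the Euclidean cutting-plane game in $d$ dimensions. Cai et al. [2] obtained regret $O(d)$ for every horizon. Sakaue [19] obtained $O(\sqrt d)$ for inverse optimization, and Gupta et al. [8] obtained $O(\sqrt d)$ for both problems in polynomial time. Our columns can have Euclidean length $\sqrt n$, so the Euclidean rate translates into $O(n)$ here rather than $O(\sqrt n)$. Loss relative to the game value has also been studied under noisy feedback, for instance by Maiti, Jamieson and Ratliff [16].

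Several ingredients of our proofs are borrowed. The use of guesses is from Rakhlin and Sridharan [17], and the quadratic correction of the loss follows [9, 21]. Summing potentials over geometrically spaced scales to remove the horizon is an idea of Sakaue [19]. Log-determinant potentials come from Vaidya's volumetric barrier [23]. Lee and Sidford [15] optimized the weights in such a barrier, and Jézéquel, Ostrovskii and Gaillard [10] used one for online learning. What is new here is the coupling of these potentials to the truncated entropy, in Lemmas 2 and 6.

## 5 Playing for the value of the game

A minmax strategy never loses more than $v$ on a round. It may lose much less on some rounds, however, so its variance need not be small. We now give a one-sided variant of TE that is not charged for such rounds.

A state is now a probability vector $x=\frac12(P,u,1-u)$ with $n+2$ coordinates, where $u\in[0,1]$ is an estimate of the value. The prior $\pi$ is uniform on these coordinates. Put $a_t=(\ell_t,-1,0)$, so that $2a_t\cdot x=P\cdot\ell_t-u$. Let $K_t$ be the set of states with $a_s\cdot x\le0$ for all $s\le t$. This set is compact, convex and nonempty. On $K_t$, define $\zeta_s(x)=2\sqrt\lambda-a_s\cdot x$ and

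$$\Phi_{t,\lambda}(x)=\frac{4\,\mathrm{RE}_\lambda(x\|\pi)}\lambda+\max_{\alpha_1,\dots,\alpha_t\ge0}\Big[\ln\det\Big(I+B(x)\sum_{s\le t}\alpha_sa_sa_s^{\mathrm T}\Big)-\sum_{s\le t}\alpha_s\zeta_s(x)^2\Big].\tag{9}$$

Given $\theta\in(0,1)$, let $\Phi_t=3200\sum_j\theta_j\Phi_{t,\theta_j^2}$. On round $t$, the algorithm minimizes $tu+\Phi_{t-1}(x)$ over $K_{t-1}$ and plays the strategy $P$ of the minimizer.

**Theorem 5** *Let $v_T=\min_P\max_{t\le T}P\cdot\ell_t$, which is at most $v$. For every $T$, the one-sided algorithm satisfies*

$$\sum_{t=1}^TP_t\cdot\ell_t\le Tv_T+4T\theta+12800\sum_j\theta_j\Lambda_{n+2}(\theta_j^{-2}).$$

*In particular, a learner who knows $T$ can guarantee total loss $Tv+O(\Delta(n,T,0))$. If all the scales $1/2,1/4,1/8,\dots$ are used, the total loss is at most $Tv+O(\sqrt n)$ for all $T$ simultaneously.*

The counterpart of Lemma 2 is the following.

**Lemma 6** *The function $\Phi_{t,\lambda}$ is continuous and convex, and $0\le\Phi_{t,\lambda}\le4\Gamma_\lambda$. Let $x_-\in K_{t-1}$ and $x_+\in K_t$ have midpoint $\bar x$, and put*

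$$J=\Phi_{t,\lambda}(x_+)+\Phi_{t-1,\lambda}(x_-)-2\Phi_{t-1,\lambda}(\bar x).$$

*Then $J\ge0$. If $a_t\cdot x_-\ge2\sqrt\lambda$, then $J\ge1/400$.*

The proof is given in Appendix A.

**Proof of Theorem 5:** Let $Z_t=\min_{K_t}(tu+\Phi_t)$, attained at $x_+$. Let $x_-$ be the state chosen on round $t$, and let $u_t$ be its estimate of the value. Let $J_j$ be the quantity in Lemma 6 for $\lambda=\theta_j^2$. The midpoint $\bar x$ lies in $K_{t-1}$, so by the minimality of $x_-$,

$$Z_t\ge tu_t+\Phi_{t-1}(x_-)+3200\sum_j\theta_jJ_j\ge Z_{t-1}+u_t+3200\sum_j\theta_jJ_j.$$

Let $\delta=P_t\cdot\ell_t-u_t=2a_t\cdot x_-$. If $\delta\ge4\theta$, choose $j$ with $4\theta_j\le\delta<8\theta_j$. Then Lemma 6 gives $3200\,\theta_jJ_j\ge8\theta_j>\delta$. In every case, therefore,

$$Z_t\ge Z_{t-1}+P_t\cdot\ell_t-4\theta.$$

Sum over $t$, use $Z_0\ge0$, and bound $Z_T$ by evaluating at a state of $K_T$ with $u=v_T$. This proves the inequality.

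With all scales present, the series defining $\Phi_t$ converges uniformly by Eq. (3), and every $\delta>0$ has a suitable scale. The term $4T\theta$ then disappears, leaving $O(\sqrt n)$. For $T<n$, let $L=1+\ln(1+n/T)$. If $L\ge T$, the trivial bound suffices. Otherwise, take $\theta=\sqrt{L/T}$ and apply Eq. (3). ■

### 5.1 Application to solving a game

**Corollary 7** *For $\epsilon\in(0,1)$, strategies within $\epsilon$ of optimal for both players can be found using*

$$T=O\big(\ln(2+n\epsilon^2)/\epsilon^2\big)$$

*best responses of the column player. Also, a learner who knows a bound $u\ge v$ can ensure, against any opponent, that its loss is at least $u+\epsilon$ on at most this many rounds.*

**Proof:** Take $\theta=\epsilon/8$. By Theorem 5 and Eq. (3), there is a $T$ of the stated order for which the average loss is less than $v_T+\epsilon$.

If every $Q_t$ is a best response to $P_t$, then the average $\bar P$ of the $P_t$ satisfies

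$$v\le\max_Q\mathrm M(\bar P,Q)\le\frac1T\sum_tP_t\cdot\ell_t<v_T+\epsilon\le v+\epsilon.$$

A maxmin strategy for the game restricted to $Q_1,\dots,Q_T$ guarantees the column player $v_T>v-\epsilon$.

For the second claim, pass to the algorithm only those rounds on which the loss is at least $u+\epsilon$. There cannot be $T$ of them. ■

It was known from Spencer's discrepancy theorem [20] that column strategies with support of this size exist; see [7, 18]. Corollary 7 finds one while requesting only that many columns. It does not conflict with the lower bound of [6], where $\epsilon$ is fixed as $n$ grows, or with that of Klein and Young [11], where $n\epsilon^2$ is at least a fixed power of $n$.

## 6 Optimality of the bounds

We now show that Corollary 3 and Theorem 5 are tight up to constant factors throughout their range. A learner here is any rule that maps past loss vectors to a mixed strategy. The matrix M consists of the columns that our environment plays against that rule.

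**Theorem 8** *There is an absolute constant $c>0$ such that the following hold for every learner, all $n\ge2$ and $T\ge1$, and all $V\in[0,T]$.*

1. *Some game and sequence of columns give $R(P)\ge c\,\Delta(n,T,V)$ for a strategy $P$ with $\mathrm{Var}(P)\le V$.*
2. *Some game and sequence of columns give total loss at least $Tv+c\,\Delta(n,T,0)$.*

We first embed a cube in the set of mixed strategies, using a standard embedding of Kashin's type. Call a pair of positive integers $(s,b)$ *admissible* if $s=b=1$ or $16s2^b\le n$. Put $\rho=1/(5\sqrt s)$.

**Lemma 9** *If $(s,b)$ is admissible, there are vectors $g_1,\dots,g_{sb}\in\{\pm1\}^n$ such that every point of $[-\rho,\rho]^{sb}$ equals $(g_1\cdot P,\dots,g_{sb}\cdot P)$ for some mixed strategy $P$.*

**Proof:** For $s=b=1$, take any nonconstant sign vector. Otherwise, draw $N=16s$ independent uniform vectors $A_1,\dots,A_N\in\{\pm1\}^s$. For a unit vector $z$, Khintchine's inequality [22] gives $\mathrm E|A_k\cdot z|\ge1/\sqrt2$. Symmetrization and contraction [14] give

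$$\mathrm E\sup_{\|z\|_2=1}\Big(\mathrm E|A_1\cdot z|-\frac1N\sum_k|A_k\cdot z|\Big)\le2\,\mathrm E\Big\|\frac1N\sum_kA_k\Big\|_2\le\frac12.$$

So we can fix the $A_k$ with $\frac1N\sum_k|A_k\cdot z|\ge\|z\|_2/5$ for all $z$. The left side is the support function of the set $\{\frac1N\sum_k\mu_kA_k:|\mu_k|\le1\}$. This set therefore contains the ball of radius $1/5$, and hence the cube $[-\rho,\rho]^s$.

Index the rows by pairs $(k,\sigma)$ with $k\le N$ and $\sigma\in\{\pm1\}^b$, duplicating rows as needed. For $j\le s$ and $l\le b$, take the vector with entries $A_k(j)\sigma_l$. Given a target point, represent its $l$th block of $s$ coordinates by coefficients $\mu_{k,l}$ as above. Let $P$ choose $k$ uniformly and then choose each $\sigma_l$ with mean $\mu_{k,l}$. ■

**Lemma 10** *Let $(s,b)$ be admissible, with $sb\le T$. The environment can force either of the following:*

*(a) regret at least $b\sqrt s/20$ against a strategy whose loss is constant;*

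*(b) for any $V>0$, regret at least*

$$\frac1{16}\sqrt{Vsb\,\ln\Big(1+\frac T{2s(b+25V)}\Big)}$$

*against a strategy of variance at most $V$.*

**Proof:** For (a), play $\ell_t=\frac12\mathbf 1+\frac14\varepsilon_tg_t$ for $t\le sb$, choosing the sign $\varepsilon_t$ so that the learner loses at least $1/2$. By Lemma 9, some $P$ loses exactly $\frac12-\frac\rho4$ on each of these rounds. Fill the remaining rounds with the constant column of that value.

For (b), devote a block of $m=\lfloor T/(sb)\rfloor$ rounds to each vector $g$ of Lemma 9. Put

$$\nu=\frac V{sb},\quad t_0=\frac\nu{\rho^2},\quad L=\sum_{t=1}^m\frac1{t+t_0},\quad\gamma=\sqrt{\frac L\nu},\quad\delta_t=\frac1{2\gamma(t+t_0)}.$$

Number the rounds of the block from 1, and start with $y_1=0$. On round $t$, play $\frac12\mathbf 1+\frac14\varepsilon_t(g-y_t\mathbf 1)$ and set $y_{t+1}=y_t-\varepsilon_t\delta_t$. Define

$$r_t=\sum_{k\le t}\varepsilon_k(g\cdot P_k-y_{t+1}),\qquad U_t=t_0y_{t+1}^2+\sum_{k\le t}(y_{t+1}-y_k)^2.$$

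Averaged over the two choices of $\varepsilon_t$, the increment of $r$ is $\delta_t$, and that of $U$ is $(t+t_0)\delta_t^2=\delta_t/(2\gamma)$. So we can choose $\varepsilon_t$ to make $r-\gamma U$ grow by at least $\delta_t/2$. End the block early if $U_t\ge\nu/4$, and fill all unused rounds with the column $\frac12\mathbf 1$. At the end of the block,

$$r\ge\min\Big\{\frac{\gamma\nu}4,\frac L{4\gamma}\Big\}=\frac{\sqrt{\nu L}}4.$$

By the triangle inequality, $\sqrt U$ grows by at most $\delta_t\sqrt{t+t_0}$ on round $t$. This is at most $\sqrt\nu/2$, because $L(1+t_0)\ge1$. Hence $U\le\nu$ throughout. It follows that $|y_t|\le\rho$, so the columns lie in $[0,1]^n$.

By Lemma 9, choose $P$ so that, in every block, $g\cdot P$ equals the final value of $y$. Each block contributes $r/4$ to $R(P)$ and at most $\nu/16$ to $\sum_t(P\cdot\ell_t-\frac12)^2$. Finally, $L\ge\ln(1+m/(1+t_0))$, where $m\ge T/(2sb)$ and $t_0=25V/b$. ■

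**Proof of Theorem 8:** For $1\le k\le n$, write $L(k)=\ln(en/k)$, so that $\Lambda_n(k)=\Theta(kL(k))$. Given reals $s^*\in[1,n]$ and $b^*\in[1,L(s^*)]$, there is an admissible pair with $s\le s^*$ and $b\le b^*$ that is within constant factors of $(s^*,b^*)$. For $n<64$, take $s=b=1$. Otherwise, take $s=\lceil s^*/64\rceil$ and the largest admissible $b\le b^*$.

Let $\tau=\min\{n,T\}$. Apply Lemma 10(a) with $b^*=\min\{\tau,L(\tau)\}$ and $s^*=\tau/b^*$. This gives regret $\Omega(\sqrt{\tau b^*})=\Omega(\Delta(n,T,0))$. The constant loss of the comparison strategy is at least $v$, so part 2 follows.

The same construction proves part 1 whenever $V\Lambda_n(T/V)=O(\Lambda_n(\tau))$. Otherwise it suffices to force regret $\Omega(\sqrt{V\Lambda_n(T/V)})$. Let $V>0$ and $k=T/V$.

Suppose first that $k\le n$, so that $V\Lambda_n(k)=\Theta(TL(k))$. If $V\ge L(k)$, apply Lemma 10(b) with $s^*=k$ and $b^*=L(k)$. Then $sb\le T$ and $s(b+25V)\le26T$, so the regret is $\Omega(\sqrt{TL(k)})$. If $V<L(k)$, then $T<kL(k)\le n$, and

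$$L(k)=L(T)+\ln V\le L(T)+L(k)/2.$$

Thus $TL(k)=O(\Lambda_n(\tau))$, a case already covered.

Suppose now that $k>n$, so that $V\Lambda_n(k)=\Theta\big(nV\ln(1+T/(nV))\big)$. If $T<n$, this is $O(T)=O(\Lambda_n(\tau))$. If $T\ge n$, apply Lemma 10(b) with $s^*=n$ and $b^*=1$. For $V\ge1$, this gives the required order directly. For $V<1$, it gives $\Omega(\sqrt{nV\ln(1+T/n)})$. The better of this and the bound $\Omega(\sqrt n)$ from part (a) suffices, because

$$nV\ln\Big(1+\frac T{nV}\Big)\le nV\ln\Big(1+\frac Tn\Big)+n.\qquad■$$

The count of rounds in Corollary 7 is also tight for $n^{-1/2}\le\epsilon\le1/20$. Take $s^*=1/(400\epsilon^2)$ and $b^*=L(s^*)$ in Lemma 10(a). The game has value at most $u=\frac12-\epsilon$, and the learner loses at least $u+\epsilon$ on $\Omega(\ln(2+n\epsilon^2)/\epsilon^2)$ rounds.

## A Proof of Lemma 6

We first bound the maximizing weights in Eq. (9). Let $A=\sum_s\alpha_s$. By Hadamard's inequality [13] and the bound $\ln(1+y^2)\le y$ for $y\ge0$, the log-determinant is at most

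$$\sum_i\ln(1+AB_i)\le\sum_i\big(\ln(1+Ax_i^2)+A\lambda x_i\big)\le\sqrt A+\lambda A.$$

The subtracted term is at least $4\lambda A$, and $\alpha=0$ gives the value zero. So the maximum may be restricted to the compact set $A\le1/(9\lambda^2)$. It is therefore continuous in $x$, and lies between $0$ and $2\sum_i\ln(1+x_i/\lambda)$. This gives $0\le\Phi_{t,\lambda}\le4\Gamma_\lambda$.

Next we bound $J$ from below. Write $x_\pm=\bar x\pm d$, and discard the coordinates with $\bar x_i=0$, on which all three states vanish. Let $\alpha_1,\dots,\alpha_{t-1}$ attain the maximum in $\Phi_{t-1,\lambda}(\bar x)$. Put $y_s=-a_s\cdot d/\zeta_s(\bar x)$. Then $\zeta_s(x_\pm)=\zeta_s(\bar x)(1\pm y_s)$, so $|y_s|<1$. For $r\in[-1,1]$, define

$$H(r)=\sum_{s<t}\alpha_se^{-ry_s}a_sa_s^{\mathrm T},\qquad\varphi(r)=\ln\det\big(I+B(\bar x+rd)H(r)\big).$$

By the Cauchy–Binet formula, this determinant is a polynomial with nonnegative coefficients in the $B_i$ and the weights. Its logarithm is thus a convex function of their logarithms. The logarithms of the nonzero weights are linear in $r$. Hence, for $|r|<1$ and $x=\bar x+rd$,

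$$\varphi''(r)\ge\sum_i\tau_i(\ln B_i)''\ge-2\sum_i\tau_i\frac{d_i^2}{x_i^2},$$

where $\tau_i$ is the partial derivative of the log-determinant with respect to $\ln B_i$. With $C=I+B^{1/2}H(r)B^{1/2}$, we have $\tau_i=1-(C^{-1})_{ii}\le1-1/C_{ii}$. Since $H_{ii}(r)\le3A\le1/(3\lambda^2)$,

$$\tau_i\le\frac{B_i}{3\lambda^2+B_i}\le\frac32\cdot\frac{x_i}{x_i+\lambda}.$$

So $\varphi''\ge-3\sum_id_i^2/B_i$, and $\varphi+3\,\mathrm{RE}_\lambda/\lambda$ is convex in $r$. By Eq. (2), the gap of $\varphi+4\,\mathrm{RE}_\lambda/\lambda$ between $r=-1$ and $r=1$ is at least $q$.

For the subtracted term we use

$$e^{-y}(1+y)^2+e^{y}(1-y)^2\le2-y^2/2\qquad(|y|\le1).$$

To verify this, note that the power series of the left side is $2-y^2$ plus higher even powers with positive coefficients, and that its value at $y=1$ is $4/e<3/2$.

Now substitute the weights $\alpha_se^{\mp y_s}$ in Eq. (9) at $x_\pm$. At $x_+$, also give the new vector $a_t$ an arbitrary weight $\alpha_t\ge0$. The last two estimates and the rank-one update formula give

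$$J\ge q+\tfrac12d^{\mathrm T}H(0)d+\ln(1+\alpha_t\sigma)-\alpha_t\zeta^2.\tag{10}$$

Here $\zeta=\zeta_t(x_+)$ and $\sigma=a_t^{\mathrm T}\big(B(x_+)^{-1}+H(1)\big)^{-1}a_t$, with the vector and matrices in $\sigma$ restricted to the support of $x_+$. Taking $\alpha_t=0$ shows that

$$J\ge q+\tfrac12d^{\mathrm T}H(0)d\ge0.$$

The same calculation without a new vector proves midpoint convexity, and hence convexity.

Finally, suppose that $a_t\cdot x_-\ge2\sqrt\lambda$ and, for a contradiction, that $J<1/400$. Since $a_t\cdot x_+\le0$,

$$2\sqrt\lambda\le\zeta\le2|a_t\cdot d|.$$

Let $E=\{i:d_i<-\bar x_i/2\}$ and $\mu=\sum_{i\in E}|d_i|$. For $i\in E$ we have $\bar x_i<2|d_i|\le2\mu$, so $q_i\ge|d_i|/(4\mu+2\lambda)$. Summing over $E$ and using $q<1/400$ gives $\mu\le4q\lambda\le\zeta/4$.

Let $z$ be $d$ with the coordinates in $E$ set to zero. Then $z$ is supported on the support of $x_+$, and $|a_t\cdot z|\ge\zeta/4$. Outside $E$ we have $B_i(x_+)\ge B_i(\bar x)/4$. Therefore

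$$\begin{aligned}z^{\mathrm T}\big(B(x_+)^{-1}+H(1)\big)z&\le4q+3\sum_{s<t}\alpha_s(|a_s\cdot d|+\mu)^2\\&\le4q+6\,d^{\mathrm T}H(0)d+6A\mu^2\\&\le5q+6\,d^{\mathrm T}H(0)d\ \le\ 12J,\end{aligned}$$

where we used $6A\mu^2\le11q^2\le q$. By Cauchy–Schwarz, $\zeta^2/16\le12J\sigma$, so $\sigma>2\zeta^2$. Taking $\alpha_t=1/(2\zeta^2)$ in Eq. (10) now gives $J\ge\ln2-\frac12>\frac1{400}$, a contradiction. ■
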